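# KKT Conditions up to ε for an Infinite Number of Constraints: A Short Proof of a Corrected Existence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Strodiot and Nguyen state that a locally Lipschitz program with a compact family of constraints has, under a weak\* closedness assumption, an almost regular ε-solution satisfying strict generalized Karush-Kuhn-Tucker conditions up to ε. We show that their statement is false as printed, even when the objective is bounded below. We then prove its conclusion in two situations, for feasible problems whose objective is bounded below on the relaxed feasible set. In an arbitrary Banach space, we keep the closedness assumption and add a directional inequality on which the original proof depends. The proof then consists of one application of Ekeland's principle and one separation. In a reflexive space, a further argument removes the added inequality. Neither result requires separability or metrizability.

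**Key Words.** Infinite programming, Karush-Kuhn-Tucker conditions up to ε, almost regular ε-solution, Ekeland's principle.

## 1 Introduction

Let $X$ be a Banach space and $C$ a closed subset of $X$. We study the problem

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0,\ t\in T,\quad x\in C,$$

with locally Lipschitz data and a compact index set $T$.

For finite $T$, Loridan (Ref. 1) obtained approximate solutions satisfying approximate Karush-Kuhn-Tucker (KKT) conditions without any constraint qualification. The main theorem of Son, Strodiot and Nguyen (Ref. 2, Theorem 4.2) is an extension to infinite $T$. Their proof, the only one known to us, applies Loridan's theorem to the constraint $F=\max_t f_t$. It then uses a formula for the generalized gradient of $F$ (Ref. 2, Theorem 2.1), which is derived from results of Clarke, Ioffe and Tihomirov, and Valadier.

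That formula does not follow from the printed hypotheses, even for $X=\mathbb R$. Valid formulas for general Lipschitz families are given by Mordukhovich and Nghia (Ref. 3) and by Pérez-Aros (Ref. 4). They involve subgradients at different points and weak\* errors, whereas the KKT conditions in question require a single point and an error small in norm.

Our purpose is to reach the conclusion of Ref. 2 without Loridan's theorem and without computing $\partial F$. We assume that $(P)$ is feasible and that $f$ is bounded below on the relaxed feasible set. An assumption of this kind is indispensable, and is left implicit in Ref. 2. The results are as follows.

* **The short proof (Theorem 4.1).** The conclusion holds under the closedness assumption of Ref. 2 and a directional inequality (D). The formula used in Ref. 2 implies (D), so this covers every problem for which that formula is true. We also verify (D) directly for convex constraints and under the classical joint semicontinuity assumption.
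* **The reflexive case (Theorem 5.1).** In reflexive spaces, the case singled out in Ref. 2, the conclusion holds without (D). This argument is longer, and is needed only where the original one breaks down.
* **A counterexample (Proposition 6.1).** In $C[0,1]$, all the printed hypotheses can hold, with $f\ge0$, while no generalized KKT pair exists. Thus we do not prove the printed statement in full generality, because it is false.

Several ideas are borrowed. The combination of a penalty with Ekeland's principle follows Loridan. It also appears in Ref. 5, Proposition 3.3, for smooth problems with weak continuity properties. Lemma 2.1 is the compactness argument of Danskin and Clarke (Refs. 6–7). Lemma 5.1, which we have not found in the literature, draws on Preiss's use of nearly maximal derivatives (Ref. 8) and on the steering of trajectories in the work of Clarke and Ledyaev (Ref. 9).

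Section 2 contains the preliminaries, and Section 3 constructs the approximate solution. Section 4 completes the short proof. Section 5 treats reflexive spaces, and Section 6 gives the counterexamples.

## 2 Preliminaries

We keep the standing assumptions of Ref. 2. The index set $T$ is a nonempty compact space, and $f:X\to\mathbb R$ is locally Lipschitz. The functions $f_t:X\to\mathbb R$ are locally Lipschitz uniformly in $t$, and $t\mapsto f_t(x)$ is upper semicontinuous for each $x$. Fix $\varepsilon>0$ and put

$$F(x)=\max_{t\in T}f_t(x),\qquad T(x)=\{t\in T\mid f_t(x)=F(x)\},$$

$$A=\{x\in C\mid F(x)\le0\},\qquad A_\varepsilon=\{x\in C\mid F(x)\le\sqrt\varepsilon\}.$$

The function $F$ is locally Lipschitz. We write $B^*$ for the closed unit ball of $X^*$, $\mathbb R_+^{(T)}$ for the finitely supported nonnegative families indexed by $T$, and $a^+=\max\{a,0\}$. Since $b^+\le|a^++b-a|$, we have

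$$(b^+)^2-(a^+)^2\le 2a^+(b-a)+(b-a)^2. \tag{1}$$

We use the following basic facts (Ref. 10, Chapter 2). For a locally Lipschitz function $g$, the generalized gradient $\partial g(x)$ is nonempty, convex, weak\* compact and bounded by the local Lipschitz constant. Moreover,

$$g^\circ(x;v):=\limsup_{y\to x,\ s\downarrow0}\frac{g(y+sv)-g(y)}s=\max_{\xi\in\partial g(x)}\xi(v).$$

The Clarke cones $T_C(x)$ and $N_C(x)$ are polar to each other. For $v\in T_C(x)$, there are points

$$y_s\in C,\qquad y_s=x+sv+o(s)\quad(s\downarrow0). \tag{2}$$

**Ekeland's principle** (Ref. 11). *Let $\varphi$ be a real lower semicontinuous function, bounded below on a nonempty complete metric space $(E,d)$. For any $\eta,\delta>0$, there is $z\in E$ such that $\varphi(z)\le\varphi(y)+\min\{\eta,\delta\, d(y,z)\}$ for all $y\in E$.*

Consider two conditions at a point $x$:

**(W)** The norm closure of $\operatorname{co}\bigcup_{t\in T(x)}\partial f_t(x)$ is weak\* closed.

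**(D)** $\displaystyle\liminf_{s\downarrow0}\frac{F(x+sv)-F(x)}s\le\sup_{t\in T(x)}f_t^\circ(x;v)$ for all $v\in X$.

Condition (W) is the closedness assumption of Ref. 2. Condition (D) is weaker than the inequality asserted in Theorem 2.1 of Ref. 2, whose left side is $F^\circ(x;v)$. It holds in the usual situations.

**Lemma 2.1** *Condition (D) holds at every $x$ in each of the following cases:*

*(i) $(t,y)\mapsto f_t^\circ(y;v)$ is upper semicontinuous for each $v$;*

*(ii) every $f_t$ is convex.*

**Proof.** Choose $t_n\in T(x+v/n)$ and pass to a subnet along which $t_n\to t$. The uniform Lipschitz property gives $f_{t_n}(x)\to F(x)$, so $t\in T(x)$ by upper semicontinuity. Also,

$$n[F(x+v/n)-F(x)]\le Q_n:=n[f_{t_n}(x+v/n)-f_{t_n}(x)].$$

It suffices to show that $\limsup Q_n\le f_t^\circ(x;v)$ along the subnet.

In case (i), the mean value theorem (Ref. 10, Theorem 2.3.7) gives $Q_n\le f_{t_n}^\circ(y_n;v)$ for some $y_n\in[x,x+v/n]$, and the claim follows.

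In case (ii), $Q_n\le[f_{t_n}(x+sv)-f_{t_n}(x)]/s$ whenever $1/n\le s$. Hence $\limsup Q_n\le[f_t(x+sv)-f_t(x)]/s$, and we let $s\downarrow0$. □

## 3 Approximate Solutions

**Definition 3.1** (Ref. 1). *A point $x\in A_\varepsilon$ is an almost regular ε-solution for $(P)$ if*

$$f(x)\le f(y)+\min\{\varepsilon,\sqrt\varepsilon\,\|y-x\|\}\quad\text{for all }y\in A.$$

Sections 3–5 use the assumption

**(B)** $A\neq\emptyset$, and $f$ is bounded below on $A_\varepsilon$.

Choose $r>0$ with $r\varepsilon>\inf_Af-\inf_{A_\varepsilon}f+\varepsilon$, and set

$$\delta=\sqrt\varepsilon/3,\qquad \Phi=f+r(F^+)^2.$$

**Lemma 3.1** *Under (B), there is an almost regular ε-solution $z$ which locally minimizes $\Phi+\delta\|\cdot-z\|$ on $C$. If $z\notin A$, every point of $C$ near $z$ is also an almost regular ε-solution.*

**Proof.** Let $z$ be given by Ekeland's principle for $\Phi$ on $A_\varepsilon$, with constants $\varepsilon$ and $\delta$. Since $\Phi=f$ on $A$,

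$$\Phi(z)\le f(y)+\min\{\varepsilon,\delta\|y-z\|\}\quad\text{for all }y\in A. \tag{3}$$

By the choice of $r$, this gives $rF^+(z)^2<r\varepsilon$. Thus $A_\varepsilon$ and $C$ coincide near $z$, and local minimality follows.

By (3) and the triangle inequality, every $x\in A_\varepsilon$ with $f(x)+\delta\|x-z\|\le\Phi(z)$ is an almost regular ε-solution. This inequality holds at $x=z$. If $z\notin A$, it is strict there, and so it holds nearby. □

## 4 Generalized KKT Conditions up to ε

**Definition 4.1** (Ref. 2). *A pair $(x,\lambda)\in A_\varepsilon\times\mathbb R_+^{(T)}$ is a strict generalized KKT pair up to ε if $f_t(x)>0$ whenever $\lambda_t>0$, and*

$$0\in\partial f(x)+\sum_{t\in T}\lambda_t\partial f_t(x)+N_C(x)+\sqrt\varepsilon\,B^*. \tag{4}$$

We then call $\lambda$ a *strict multiplier* at $x$. Put $\alpha_t(x)=2rf_t^+(x)$. The next lemma turns the absence of a strict multiplier into a descent direction.

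**Lemma 4.1** *Let $x\in A_\varepsilon$ have no strict multiplier, and let $\emptyset\ne J\subset T$. Assume that the norm closure $\overline G$ of $G=\operatorname{co}\bigcup_{t\in J}\alpha_t(x)\partial f_t(x)$ is weak\* closed. Then some unit vector $v\in T_C(x)$ satisfies*

$$f^\circ(x;v)+\alpha_t(x)f_t^\circ(x;v)<-2\delta\quad\text{for all }t\in J. \tag{5}$$

**Proof.** Each element of $G$ belongs to a finite sum $\sum_t\lambda_t\partial f_t(x)$ in which $\lambda_t\ge0$, and $\lambda_t>0$ only if $f_t(x)>0$. Since $\overline G\subset G+\delta B^*$ and $3\delta=\sqrt\varepsilon$, the convex set

$$K=\partial f(x)+\overline G+2\delta B^*+N_C(x)$$

does not contain $0$. Its first three summands are weak\* compact and the last is weak\* closed, so $K$ is weak\* closed.

Separation gives a unit vector $v\in X$ with $\xi(v)<0$ for all $\xi\in K$. Since $N_C(x)$ is a cone, $v$ belongs to its polar $T_C(x)$. Maximizing $\xi(v)$ over the subset $\partial f(x)+\alpha_t(x)\partial f_t(x)+2\delta B^*$ of $K$ gives (5). □

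**Theorem 4.1** *Assume (B), and assume that (W) and (D) hold at every point of $A_\varepsilon\setminus A$. Then there exist an almost regular ε-solution $x_\varepsilon$ for $(P)$ and $\lambda\in\mathbb R_+^{(T)}$ such that $(x_\varepsilon,\lambda)$ is a strict generalized KKT pair up to ε.*

**Proof.** Suppose that the point $z$ of Lemma 3.1 has no strict multiplier. For $t\in T(z)$, all the numbers $\alpha_t(z)$ equal $\alpha:=2rF^+(z)$. Lemma 4.1 applies with $J=T(z)$: if $z\in A$, then $\alpha=0$ and $G=\{0\}$, and otherwise (W) holds.

Take $v$ from that lemma and $y_s=z+sv+o(s)$ from (2). By (1), (5) and, when $\alpha>0$, condition (D),

$$\liminf_{s\downarrow0}\frac{\Phi(y_s)-\Phi(z)}s\le f^\circ(z;v)+\alpha\liminf_{s\downarrow0}\frac{F(z+sv)-F(z)}s\le-2\delta .$$

By Lemma 3.1, the left side is at least $-\delta$, a contradiction. □

## 5 The Reflexive Case

Without (D), we look for a multiplier at points near $z$. We use two standard facts about a reflexive space $Z$.

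* The space $Z$ has an equivalent norm which is Fréchet differentiable away from $0$ (Troyanski, Ref. 12).
* For every continuous $m:Z\to\mathbb R$, there is a dense set of points $\xi$ at which $m(\xi+\zeta)\le m(\xi)+w(\zeta)+o(\|\zeta\|)$ for some $w\in Z^*$ (Borwein and Preiss, Ref. 13).

**Lemma 5.1** *Let $X$ be reflexive, $U\subset X$ open and $\delta>0$. Let $g_t$, $t\in T$, be $L$-Lipschitz functions on $U$ with finite supremum $\Phi$. For $x\in C\cap U$, $s\ge0$ and finite $S\subset T$, put*

$$Y(x,s,S)=\{y\in C\cap U\mid \|y-x\|\le s,\ \ g_t(y)\le g_t(x)-2\delta s\ \text{ for all }t\in S\}.$$

*Assume that, for each such $x$ and $S$, this set is nonempty for all small $s>0$. Then no $z\in C\cap U$ locally minimizes $\Phi+\delta\|\cdot-z\|$ on $C$.*

**Proof.** Suppose that $z$ does, and put $\theta=\delta/(6L+3)$. We shall find descent steps for the different $g_t$ that start at one point and end close to one another.

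*Step 1: the starting point.* For $\xi\in X^*$, write $\Phi_\xi=\Phi+\xi$ and define

$$m(\xi)=\sup_{x,S}\ \liminf_{s\downarrow0}\ \inf_{y\in Y(x,s,S)}\frac{\Phi_\xi(y)-\Phi_\xi(x)}s .$$

This function is finite and $1$-Lipschitz. Taking $x=z$ shows that $m(\xi)\ge-\delta-\|\xi\|$.

Fix a norm $|\cdot|$ on $X$, Fréchet differentiable away from $0$, with $\|\cdot\|\le|\cdot|\le c\|\cdot\|$. The second fact above, with $Z=X^*$, gives $\xi$ with $\|\xi\|<\theta$, a vector $w\in X^{**}=X$ and $\rho\in(0,1)$ such that

$$m(\xi+\rho\zeta)<m(\xi)+\rho\zeta(w)+\rho\theta\quad\text{whenever }\|\zeta\|\le c. \tag{6}$$

By the definition of $m$, choose $x$, $S$ and $s>0$ so that the closed ball of radius $s$ about $x$ lies in $U$ and

$$\Phi_\xi(y)-\Phi_\xi(x)>(m(\xi)-\rho\theta)s\quad\text{for all }y\in Y(x,s,S). \tag{7}$$

*Step 2: for each $t\in T$, some $y_t\in Y(x,s,S\cup\{t\})$ satisfies $\|y_t-x-sw\|\le3\theta s$.*

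The function $\psi(u)=(|u|^2+\theta^2s^2)^{1/2}-\theta s$ is Fréchet differentiable, with $\|\psi'(u)\|\le c$, $\psi(0)=0$ and $\psi(u)\ge\|u\|-\theta s$. Put $S'=S\cup\{t\}$ and

$$\Psi(\tau,y)=\Phi_\xi(y)-\Phi_\xi(x)+\rho\psi(y-x-\tau w)-(m(\xi)+\rho\theta)\tau,$$

$$E=\{(\tau,y)\mid 0\le\tau\le s,\ y\in Y(x,\tau,S'),\ \Psi(\tau,y)\le0\}.$$

The set $E$ is closed and contains $(0,x)$. Apply Ekeland's principle to $-\tau$ on $E$, with the maximum metric and both constants equal to $1/2$. We obtain $(\tau,y)\in E$ such that $E$ contains no point $(\tau+\sigma,y')$ with $\sigma>0$ and $\|y'-y\|\le\sigma$.

Suppose that $\tau<s$, and let $\zeta=\psi'(y-x-\tau w)$. The definition of $m$ gives $\sigma_j\downarrow0$ and $y_j\in Y(y,\sigma_j,S')\subset Y(x,\tau+\sigma_j,S')$ with

$$\Phi_{\xi+\rho\zeta}(y_j)-\Phi_{\xi+\rho\zeta}(y)\le m(\xi+\rho\zeta)\sigma_j+o(\sigma_j).$$

Expanding $\psi$ to first order, we get

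$$\Psi(\tau+\sigma_j,y_j)-\Psi(\tau,y)\le\big[m(\xi+\rho\zeta)-\rho\zeta(w)-m(\xi)-\rho\theta\big]\sigma_j+o(\sigma_j).$$

By (6), this is negative for large $j$. Then $(\tau+\sigma_j,y_j)\in E$, contrary to the choice of $(\tau,y)$.

Hence $\tau=s$. The inequalities $\Psi(s,y)\le0$ and (7) give $\psi(y-x-sw)\le2\theta s$, so $y_t=y$ is suitable.

*Step 3: conclusion.* Let $y$ be any one of the points $y_t$. For every $t$ we have $\|y-y_t\|\le6\theta s$, and therefore

$$g_t(y)\le g_t(y_t)+6L\theta s\le\Phi(x)+(6L\theta-2\delta)s .$$

Thus $\Phi(y)-\Phi(x)\le(6L\theta-2\delta)s=-(\delta+3\theta)s$. On the other hand, (7) gives

$$\Phi(y)-\Phi(x)>(m(\xi)-2\theta)s\ge-(\delta+3\theta)s,$$

a contradiction. □

**Theorem 5.1** *If $X$ is reflexive and (B) holds, then there exist an almost regular ε-solution $x_\varepsilon$ for $(P)$ and $\lambda\in\mathbb R_+^{(T)}$ such that $(x_\varepsilon,\lambda)$ is a strict generalized KKT pair up to ε.*

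**Proof.** Take $z$ from Lemma 3.1. If $z\in A$, the proof of Theorem 4.1 applies, since it then uses neither (W) nor (D).

Otherwise, put $g_t=f+r(f_t^+)^2$, so that $\Phi=\sup_tg_t$. Choose an open ball $U$ about $z$ such that the $g_t$ have a common Lipschitz constant on $U$ and $C\cap U$ consists of almost regular ε-solutions. Suppose that no $x\in C\cap U$ has a strict multiplier.

By reflexivity, norm closed convex subsets of $X^*$ are weak\* closed. Hence Lemma 4.1 applies at each such $x$ with $J=T$. By (1) and (5), the corresponding points $y_s$ in (2) satisfy

$$\limsup_{s\downarrow0}\frac{g_t(y_s)-g_t(x)}s<-2\delta\quad\text{for all }t\in T.$$

Given a finite set $S$, we can therefore choose $\kappa<1$ so close to $1$ that $y_{\kappa s}\in Y(x,s,S)$ for all small $s$. Lemma 5.1 now contradicts the local minimality of $z$. □

## 6 Counterexamples

Besides the standing assumptions, Theorem 4.2 of Ref. 2 assumes (W) on $A_\varepsilon$ and at least one of the following:

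(a) $X$ is separable;

(b) $T$ is metrizable, and $t\mapsto\partial f_t(x)$ is weak\* lower semicontinuous for each $x$.

**Example 6.1** Even together, (a) and (b) do not imply (D). Let $X=\mathbb R$ and $T=[0,1]$. Take a $C^1$ function $\varphi$ supported in $[1,3]$ with $\varphi(2)=1$, and put

$$f_0=0,\qquad f_t(x)=t\varphi(x/t)-t/2\quad(t>0).$$

These functions have a common Lipschitz constant, and both $f_t(x)$ and $f_t'(x)$ are continuous in $t$ for each $x$. We have $F(0)=0$ and $T(0)=\{0\}$, but $F(x)\ge f_{x/2}(x)=x/4$ for $0<x\le2$. So (D) fails at $0$, and Theorem 2.1 of Ref. 2 fails with it.

In a nonreflexive space, the existence theorem itself can fail.

**Proposition 6.1** *There is a problem $(P)$ on the separable space $X=C[0,1]$, with $C=X$, $T$ compact metrizable and $f\ge0$, which has the following properties. The standing assumptions and (B) hold, and (W) holds everywhere. For $0<\varepsilon<1$, no pair $(x,\lambda)\in A_\varepsilon\times\mathbb R_+^{(T)}$ satisfies (4).*

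**Proof.** Identify $X^*$ with the finite signed measures on $[0,1]$, and let $e_q$ be the unit mass at $q$. Let $(q_k)_{k\ge1}$ enumerate the rationals of $[0,1]$. Let $T$ be the set of sequences $0=t_0\le t_1\le t_2\le\dots\le1$. It is compact and metrizable in the product topology. Write $t_\infty=\lim t_n$.

Put $\sigma_{nk}(t)=-1$ if $q_k<t_{n-1}$, and $\sigma_{nk}(t)=1$ otherwise. Define $f_t=h_t-p_t$, where

$$h_t(x)=\inf_{n\ge1}\big[x(t_n)+2^{1-n}\big],$$

$$p_t(x)=\sum_{n,k\ge1}2^{-n-k}\Big(\big[x(q_k)-x(t_n)-2^{-n}\sigma_{nk}(t)\big]^+\Big)^2 .$$

*Step 1: the standing assumptions hold.* The $h_t$ are $1$-Lipschitz, and the $p_t$ are Lipschitz on bounded sets uniformly in $t$. As an infimum of continuous functions, $h_t(x)$ is upper semicontinuous in $t$. Each $\sigma_{nk}$ is upper semicontinuous, so $p_t(x)$ is lower semicontinuous in $t$. Hence $f_t(x)$ is upper semicontinuous in $t$.

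*Step 2: every element of $\partial f_t(x)$ is carried by a countable set.* The function $p_t$ is $C^1$, and $p_t'(x)$ is a norm convergent series of multiples of $e_{q_k}-e_{t_n}$. Thus $\partial f_t(x)=\partial h_t(x)-p_t'(x)$.

Since $h_t^\circ(x;v)\le\sup_{n\ge1}v(t_n)$, each element of $\partial h_t(x)$ annihilates the functions vanishing on the countable compact set $\{t_1,t_2,\dots,t_\infty\}$. It is therefore carried by this set.

*Step 3: $F(x)$ equals $M:=\max_qx(q)$.* We have $f_t(x)\le h_t(x)\le x(t_\infty)\le M$ for every $t$. For the converse, take

$$t_n=\min\{q\mid x(q)\ge M-2^{-n}\}\qquad(n\ge1).$$

Then $h_t(x)=M$, and $x(q_k)\le x(t_n)+2^{-n}$ for all $n,k$. If $q_k<t_{n-1}$, then also

$$x(q_k)<M-2^{1-n}\le x(t_n)-2^{-n}.$$

Hence $p_t(x)=0$ and $f_t(x)=M$.

*Step 4: (W) holds.* Let $b$ be the smallest maximizer of $x$, and let $t\in T(x)$. Then $h_t(x)=M$ and $p_t(x)=0$, so $p_t'(x)=0$. As the $q_k$ are dense, $p_t(x)=0$ implies, for every $n\ge1$,

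$$x(t_n)\ge M-2^{-n},\qquad x(q)\le M-2^{-n}\ \text{ for }0\le q<t_{n-1}. \tag{8}$$

The first inequality shows that $t_\infty$ is a maximizer, and the second that $t_{n-1}\le b$. Therefore $t_\infty=b$.

By (8), every term in the infimum defining $h_t(x)$ is strictly larger than $M$. So, for each $N$, omitting the first $N$ terms does not change $h_t$ near $x$. Consequently,

$$h_t^\circ(x;v)\le\inf_N\sup_{n>N}v(t_n)=v(b)\quad\text{for all }v.$$

Thus $\partial f_t(x)=\{e_b\}$ for every $t\in T(x)$, and the set in (W) is a singleton.

*Step 5: (4) fails.* Let $\ell$ be Lebesgue measure and put $f(x)=|1-\ell(x)|$. Since $0\in A$ and $f\ge0$, assumption (B) holds.

For $x\in A_\varepsilon$, Step 3 gives $\ell(x)\le\sqrt\varepsilon<1$, so $\partial f(x)=\{-\ell\}$. Also $N_C(x)=\{0\}$. By Step 2, every $\nu\in\sum_t\lambda_t\partial f_t(x)$ is singular with respect to $\ell$. Hence

$$\|\nu-\ell\|=\|\nu\|+1>\sqrt\varepsilon,$$

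which excludes (4). □

**Remark 6.1** In Theorem 4.1, assumption (B) cannot be weakened to boundedness below on $A$. Adapting Example 3.6 of Ref. 5, take $X=C=\ell^1$, $f(x)=\sum_nx_n$ and the single convex constraint $\|x\|_2\le0$. Then $A=\{0\}$, and (W) and (D) hold. All subgradients of the constraint lie in $\ell^2$, whose distance in $\ell^\infty$ from $(1,1,\dots)$ is $1$. So (4) fails for $\varepsilon<1$.

**Remark 6.2** Proposition 6.1 refutes the printed theorem through alternative (a). We do not decide whether (B), (W) and (b) suffice in a nonreflexive space when (D) fails. Example 6.1 shows that the argument of Ref. 2 does not settle this case either.
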